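# How Many Hops Replace Flooding in Resilient Quantized Consensus?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many relay hops the multi-hop mean subsequence reduced algorithm needs in order to tolerate as many adversaries as flooding does. The network has $n$ agents with integer states and synchronous updates, and at most $f\ge1$ agents in total are adversarial. Over all directed networks in which flooding succeeds, the worst case is exactly $\lceil n/2\rceil-f$ hops for Byzantine agents. It is exactly $\lfloor n/2\rfloor-f+1$ hops for malicious agents whose own states are fixed in advance. For undirected networks, the two values become $n/4-O(f)$ and $\Theta(n/f)$. Under the same two models, limiting relays to $l$ hops lowers the tolerance by at most $n/(2l)$ adversaries, provided that this leaves at least one. Against adaptive malicious agents, $\lceil (n-f)/2\rceil$ hops suffice. The main tool is a sharp bound on the size of a well-connected node set that short paths cannot influence.

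## I. Introduction

Mean subsequence reduced (MSR) algorithms protect consensus by discarding extreme values at every update [2], [3]. With one-hop communication, they fail on many networks where consensus is possible. Relaying values over $l$ hops weakens their graph requirements, under both the Byzantine model [4], [6] and the malicious model [5]. Yuan and Ishii [1] carried this approach over to integer states with the quantized multi-hop weighted MSR (QMW-MSR) algorithm, which extends [12].

Once $l$ reaches the length $l^*$ of a longest path, the requirements coincide with those of flooding, which no deterministic algorithm can weaken [7]–[10]. Long relays are costly, since a node receives one message for every path. It is observed in [1] that fewer hops are often enough. For one adversary, cycles need about $n/2$ hops in the malicious model and wheels about $n/4$ in the Byzantine model. This raises a question: *are these favorable examples, or the worst ones?*

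The closest earlier work is that of Su and Vaidya [4]. They defined the least sufficient number of hops under the Byzantine model, and used the wheel to show that the diameter does not bound it. The cycle is treated in [5], and relay depth under crash faults in [11]. These works characterize the admissible graphs for a given $l$. To our knowledge, the only guarantee available for all admissible graphs has been the longest path length, which can be $n-1$.

Our contributions are as follows. All of them concern synchronous updates and the $f$-total model with $f\ge 1$.

First, we find the exact worst case over directed networks, shown in Table I. Half the number of nodes always suffices. For one adversary, the cycle is a worst network under the malicious model, and the wheel is a worst undirected network under the Byzantine model.

Second, suppose that flooding tolerates $g$ adversaries and we only ask for $f\le g$. Then about $n/(2(g-f+1))$ hops suffice. For $n$ above an explicit threshold, we determine the worst case to within one hop.

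Third, the two attack models separate on undirected networks. If $n=4f$, for instance, the Byzantine model can require linearly many hops, while the malicious model never requires more than 24.

**Table I.** Worst-case number of hops needed to match flooding.

| | Byzantine, $n\ge3f+1$ | Open-loop malicious, $n\ge 2f+1$ |
|---|---|---|
| Directed | $\lceil n/2\rceil-f$ | $\lfloor n/2\rfloor-f+1$ |
| Undirected, lower bound | $\lfloor (n-2f+1)/4\rfloor+1$ | $\lfloor (n-f-1)/(2f)\rfloor+1$ |
| Undirected, upper bound | $\lfloor (n-f)/4\rfloor+1$ | $\lfloor 6n/(f+2)\rfloor$ |

Here, "open-loop" means that the malicious agents fix their own state sequences in advance. We show by an example that this distinction matters for quantized states, and we give separate bounds for adaptive malicious agents.

Section II describes the model, and Section III gives the graph conditions and the main lemma. Sections IV and V treat directed and undirected networks. Section VI deals with adaptive malicious agents, and Section VII concludes. The longer proofs are in the Appendix.

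## II. Preliminaries and Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ nodes, no loops, and minimum in-degree $d$. It is undirected if $\mathcal E$ is symmetric. The nodes of a path are distinct. For $X\subseteq\mathcal V$, let $N(X)$ be the set of nodes outside $X$ that have an edge into $X$.

### A. The QMW-MSR Algorithm

We recall the algorithm of [1] with parameters $f\ge1$ and $l\ge1$. At time $k$, a normal node $i$ holds $x_i[k]\in\mathbb Z$. It receives one value along each path of at most $l$ hops that ends at $i$, including its own value along the trivial path. A missing value is read as $0$. A *cover* of a set of these messages is a set of nodes other than $i$ that meets all their paths. Node $i$ then proceeds as follows.

1. It sorts the messages with values above $x_i[k]$ in decreasing order, and removes the longest initial segment that has a cover of at most $f$ nodes.
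2. It treats the messages with values below $x_i[k]$ symmetrically.
3. It computes the mean $y$ of the remaining values. It sets $x_i[k+1]=\lfloor y\rfloor$ with probability $\lceil y\rceil-y$, and $x_i[k+1]=\lceil y\rceil$ otherwise, using fresh independent randomness.

### B. Attack Models

The adversary nodes form an unknown set $\mathcal A$ with $|\mathcal A|\le f$. They may replace their own values and the values they relay by arbitrary integers, using the whole history. As in [1], they cannot alter path information.

A *Byzantine* node may send different values to different neighbors. A *malicious* node sends the same values to all of them. Malicious nodes are *open-loop* if the sequences of their own states are fixed in advance, with no further restriction on relayed values. Without this assumption, we call them *adaptive*. We set $\beta=1$ for the Byzantine model and $\beta=0$ for the malicious model.

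The algorithm achieves *resilient quantized consensus* if two properties hold for all initial states and all attacks. The normal states stay in the interval spanned by their initial values, and with probability one they coincide after finitely many steps.

## III. Graph Conditions with Multi-Hop Communication

### A. Tolerance with $l$ Hops

**Definition 1.** Let $F\subset\mathcal V$ and let $S\subseteq\mathcal V\setminus F$ be nonempty. An *entry path* of $(S,F)$ is a path whose first node lies outside $S\cup F$ and whose other nodes, if any, lie in $S$. A node $v\in S$ is *blocked* if some set $C_v\not\ni v$ of at most $f$ nodes meets every entry path of at most $l$ hops ending at $v$. The pair $(S,F)$ is *closed* if every node of $S$ is blocked.

**Definition 2.** An *$f$-split* $(S_1,F_1;S_2,F_2)$ consists of sets $F_1,F_2$ with $|F_1\cup F_2|\le f$ and of disjoint nonempty sets $S_1,S_2$ outside $F_1\cup F_2$. Under the malicious model, we also require $F_1\cap F_2=\emptyset$. The pairs $(S_a,F_a)$ are its *sides*. The graph is *$f$-tolerant with $l$ hops* if no $f$-split has two closed sides.

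Tolerance is preserved when $l$ increases. Under the Byzantine model we may assume $F_1=F_2$, since enlarging $F_a$ only removes entry paths.

**Proposition 1.** Under the Byzantine model or the open-loop malicious model, the QMW-MSR algorithm achieves resilient quantized consensus if and only if $\mathcal G$ is $f$-tolerant with $l$ hops.

The proof adapts arguments of [1] and [12] and is given in Appendix A.

**Remark 1.** Under the Byzantine model, Definition 2 is Condition NC of [4]. That condition characterizes when the iterative $l$-hop algorithms of [4] can achieve approximate consensus, so our Byzantine bounds apply to this class too.

The robustness conditions of [1] ask for $f+1$ independent short paths to a node. Such a node is not blocked, so these conditions imply tolerance, and for $l=1$ they are equivalent to it. We use covers because the algorithm tests covers, and because Menger's theorem can fail for paths of bounded length [13]. Our lower bounds thus hold for the conditions of [1] as well. Our upper bounds concern tolerance, and hence the success of the algorithm.

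### B. Unbounded Path Length and the Relay Depth

We call $\mathcal G$ *$f$-tolerant under flooding* if every $f$-split satisfies

$$|N(S_1)\setminus F_1|>f\quad\text{or}\quad|N(S_2)\setminus F_2|>f. \tag{1}$$

This is the same as tolerance with $n-1$ hops. Indeed, a side with $|N(S)\setminus F|\le f$ is closed for every $l$. Conversely, suppose that $C_v$ meets all entry paths to $v$, and let $X$ be the set of nodes that reach $v$ inside $S\setminus C_v$. Then

$$N(X)\setminus F\subseteq C_v. \tag{2}$$

Condition (1) is necessary and sufficient for deterministic synchronous binary consensus, under the Byzantine model [8] and under the malicious model [10]. For undirected graphs it takes the following forms:

- Byzantine model: $n\ge3f+1$ and $\mathcal G$ is $(2f+1)$-connected [4], [7].
- Malicious model: $d\ge2f$ and $\mathcal G$ is $(\lfloor3f/2\rfloor+1)$-connected [9], [10].

We also use the known fact that (1) and $n\ge(2+\beta)f+1$ imply

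$$d\ge 2f+\beta. \tag{3}$$

To see this, suppose that $v$ has smaller in-degree. Let $E$ consist of $f+\beta-1$ of its in-neighbors, or of all of them if there are fewer. Take $S_1=\{v\}$, $F_1=E$ and $S_2=\mathcal V\setminus(E\cup\{v\})$, with $F_2=E$ if $\beta=1$ and $F_2=\emptyset$ if $\beta=0$. This split violates (1).

**Definition 3.** If $\mathcal G$ is $f$-tolerant under flooding, its *relay depth* $\ell_f(\mathcal G)$ is the least $l\ge1$ for which it is $f$-tolerant with $l$ hops.

### C. The Size of a Closed Set

The next lemma is the main step of the paper.

**Lemma 1.** Let $(S,F)$ be closed and let $h\ge1$ be an integer. Suppose that $|N(X)\setminus F|\ge f+h$ for every nonempty $X\subseteq S$. Then

$$|S|\ge(h+1)l\qquad\text{and}\qquad n\ge(h+1)l+d. \tag{4}$$

The proof is in Appendix B. Applying Menger's theorem at a single node gives $h$ long disjoint paths, and hence only $|S|>hl$. For $h=1$, that bound would allow nearly $n$ hops to be necessary. The additional path in (4) comes from the fact that all nodes of $S$ are blocked, even though their sets $C_v$ may be unrelated.

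For $f=h=1$, the first inequality can also be read off from the directed $s$-$t$ numberings of Cheriyan and Reif [14]. The independent branchings that such numberings provide need not exist at higher connectivity [15]. Our proof instead uses submodularity and flow augmentation in an induction over minimum cuts.

## IV. Directed Networks

We first state the exact answer when no tolerance may be lost.

**Theorem 1.** Let $f\ge1$ and $n\ge(2+\beta)f+1$. Over all directed graphs with $n$ nodes that are $f$-tolerant under flooding, the maximum of $\ell_f(\mathcal G)$ is

$$\Big\lfloor\frac{n-2f-\beta}{2}\Big\rfloor+1=\begin{cases}\lceil n/2\rceil-f&\text{(Byzantine)},\\ \lfloor n/2\rfloor-f+1&\text{(malicious)}.\end{cases}$$

Moreover, each such graph satisfies $\ell_f(\mathcal G)\le\lfloor(n-d)/2\rfloor+1$.

The second result describes what is gained by asking for less than flooding provides.

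**Theorem 2.** Let $1\le f\le g$, $n\ge(2+\beta)g+1$ and $q=2(g-f+1)$. Every directed graph with $n$ nodes that is $g$-tolerant under flooding satisfies $\ell_f(\mathcal G)\le\lfloor n/q\rfloor+1$. If $n\ge(q+1)(2g+\beta)$, then the maximum $\ell_{\max}$ of $\ell_f$ over these graphs satisfies

$$\Big\lfloor\frac{n-2g-\beta}{q}\Big\rfloor\le\ell_{\max}\le\Big\lfloor\frac{n-2g-\beta}{q}\Big\rfloor+1.$$

*Proof of Theorems 1 and 2.* (Upper bounds) Put $\delta=g-f$, where $g=f$ for Theorem 1. Suppose that some $f$-split has two closed sides with $l$ hops. For $a=1,2$, choose a nonempty $X_a\subseteq S_a$ that minimizes $|N(X_a)\setminus F_a|$, and write the minimum as $f+h_a$. We may assume $h_1\ge h_2$. Since $(X_1,F_1;X_2,F_2)$ is a $g$-split, we have $h_1\ge\delta+1$. We claim that

$$h_1+\max\{h_2,0\}\ge2\delta+1. \tag{5}$$

Suppose not. Then $j=h_1-\delta$ satisfies $1\le j\le\delta$ and $h_2+j\le\delta$. Since $f+h_1>j$, there is a set $E\subset N(X_1)\setminus F_1$ of $j$ nodes that does not contain all of $X_2$. Then

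$$(X_1,\,F_1\cup E;\ X_2\setminus E,\,F_2\setminus E)$$

is a $g$-split. The set $X_1$ has exactly $f+h_1-j=g$ in-neighbors outside $F_1\cup E$. The in-neighbors of $X_2\setminus E$ outside $F_2\setminus E$ lie in $(N(X_2)\setminus F_2)\cup E$, so there are at most $f+h_2+j\le g$ of them. This contradicts $g$-tolerance under flooding and proves (5).

If $h_1\ge2\delta+1$, then Lemma 1 and (3), the latter applied with $g$, give

$$ql\le n-d\le n-2g-\beta. \tag{6}$$

This case always occurs when $\delta=0$, which proves the upper bounds in Theorem 1.

Otherwise, (5) gives $h_2\ge1$. Applying Lemma 1 to both sides, we obtain

$$n\ge|S_1|+|S_2|\ge(h_1+h_2+2)l\ge(q+1)l. \tag{7}$$

In both cases $l\le n/q$. If $n\ge(q+1)(2g+\beta)$, then (7) also implies $ql\le n-n/(q+1)\le n-2g-\beta$. This proves the upper bounds in Theorem 2.

(Lower bounds) The required graphs are constructed in Appendix C. ∎

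**Corollary 1.** Let $\mathcal G$ be $g$-tolerant under flooding with $n\ge(2+\beta)g+1$. If $f=g-\lfloor n/(2l)\rfloor$ is positive, then $\mathcal G$ is $f$-tolerant with $l$ hops.

*Proof.* Here $q>n/l$, so $\lfloor n/q\rfloor+1\le l$. ∎

As an example, consider networks of 1000 nodes in which flooding tolerates ten Byzantine agents. To tolerate ten, nine or five of them, 490, 245 or 82 hops suffice, respectively. The graphs of Appendix C attain all three values.

## V. Undirected Networks

### A. The Byzantine Model

In an undirected network, Lemma 1 always applies to the smaller side of a split. This halves the bound again.

**Theorem 3.** Let $f\ge1$ and $n\ge3f+1$. Under the Byzantine model, consider the undirected graphs with $n$ nodes that are $f$-tolerant under flooding. Their largest relay depth $\ell_{\max}$ satisfies

$$\Big\lfloor\frac{n-2f+1}{4}\Big\rfloor+1\le\ell_{\max}\le\Big\lfloor\frac{n-f}{4}\Big\rfloor+1.$$

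For $f=1$, the bounds coincide and are attained by the wheel.

*Proof.* (Upper bound) Let $(S_1,F;S_2,F)$ have two closed sides with $l$ hops. Moving a node into $F$ creates no entry path, so we may assume $|F|=f$ while keeping $S_1$ and $S_2$ nonempty. Let $|S_1|\le|S_2|$. Then at least $(n-f)/2>f$ nodes lie outside $S_1\cup F$.

For nonempty $X\subseteq S_1$, the set $N(X)\setminus F$ either contains all these nodes or separates the $(f+1)$-connected graph $\mathcal G-F$. In both cases it has at least $f+1$ nodes. Lemma 1 gives $|S_1|\ge2l$, and hence $n\ge f+4l$.

(Lower bound) Join every node of a clique on $2f-1$ nodes to every node of a cycle on $n-2f+1$ nodes. The resulting graph is $(2f+1)$-connected. Let $l=\lfloor(n-2f+1)/4\rfloor$, which we may assume positive. Let $F$ consist of $f$ clique nodes, and let $S_1,S_2$ be disjoint arcs of $2l$ nodes each.

Each $v\in S_a$ has at least $l$ nodes of its arc on one side. Let $C_v$ consist of its cycle neighbor on the other side and the $f-1$ clique nodes outside $F$. An entry path to $v$ that avoids $C_v$ has more than $l$ hops. Thus both sides are closed. ∎

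### B. The Malicious Model

A malicious node cannot support both sides of a split at once. In an undirected network, this makes the worst-case relay depth inversely proportional to $f$.

**Theorem 4.** Let $f\ge1$ and $n\ge2f+1$. Under the malicious model, consider the undirected graphs with $n$ nodes that are $f$-tolerant under flooding. Their largest relay depth $\ell_{\max}$ satisfies

$$\Big\lfloor\frac{n-f-1}{2f}\Big\rfloor+1\le\ell_{\max}\le\Big\lfloor\frac{6n}{f+2}\Big\rfloor.$$

In fact, for $l\ge\lfloor6n/(f+2)\rfloor$, every $f$-split of such a graph has a side with no blocked node.

*Proof.* (Upper bound) Take an $f$-split. By symmetry, assume $|F_1|\le\lfloor f/2\rfloor$. If $|S_2\cup F_2|\le f$, then every node of $S_2$ has at least $f+1$ neighbors outside $S_2\cup F_2$, so none is blocked.

Now let $|S_2\cup F_2|>f$, and suppose that $v\in S_1$ is blocked. The graph $\mathcal G'=\mathcal G-(F_1\cup C_v)$ arises by deleting at most $\lfloor3f/2\rfloor$ nodes. It is therefore connected and has minimum degree at least $f/2$. It also contains a node of $S_2\cup F_2$. A shortest path in $\mathcal G'$ from outside $S_1$ to $v$ is an entry path avoiding $C_v$, so it has at least $l+1$ hops.

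We finish with the usual argument relating diameter and degree (see, e.g., [16]). Select every third node of this path. There are at least $(l+2)/3$ selected nodes, and their closed neighborhoods in $\mathcal G'$ are disjoint. Hence $n\ge(l+2)(f+2)/6$, which is false for $l\ge\lfloor6n/(f+2)\rfloor$.

(Lower bound) Place $n$ nodes on a circle and join each to the $f$ nearest nodes on either side. This graph is $2f$-regular and $2f$-connected [17], so it is $f$-tolerant under flooding. Let $F_2$ consist of $f$ consecutive nodes, and let $S_2$ consist of the next node. Let $F_1=\emptyset$, and let $S_1$ be the remaining arc. The second side is closed because $|N(S_2)\setminus F_2|=f$.

Let $l=\lfloor(n-f-1)/(2f)\rfloor$, which we may assume positive. Each $v\in S_1$ has at least $fl$ nodes of the arc on one side. Let $C_v$ consist of its $f$ neighbors on the other side. A path of at most $l$ hops that ends at $v$ and avoids $C_v$ stays inside $S_1$. Thus the first side is closed too. ∎

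**Remark 2.** For $f=1$, the last graph is the cycle. Its lower bound $\lfloor n/2\rfloor$ equals the upper bound of Theorem 1. Hence the cycle is a worst network even among directed graphs.

## VI. Adaptive Malicious Agents

The open-loop assumption cannot be dropped from Proposition 1.

**Example 1.** Let $f=l=1$, and take the wheel with eight rim nodes. We first check that it is $1$-tolerant, or equivalently $(2,2)$-robust. Suppose that a split has two closed sides, where we may assume $F_2=\emptyset$. If the hub lies in $S_2$, it has at most one neighbor outside $S_2$. If it does not, then $S_2$ contains the rim neighbors of all its nodes, and so it is the whole rim. In both cases $S_1$ is a single node and $F_1=\emptyset$. That node has degree at least three and is not blocked, a contradiction.

Now give the value $1$ to four consecutive rim nodes and the value $0$ to the others. At each step, let the malicious hub broadcast the value held by the shorter of the two arcs, breaking ties arbitrarily. Only the two end nodes of the other arc see more than one value different from their own, so only they can change. That arc has at least four nodes. Hence both arcs always keep at least two nodes, and consensus is never reached.

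The sufficiency statements in [12, Theorem 3.1] and [1, Theorem 1] therefore do not extend to attacks that use state feedback. Nevertheless, half the number of nodes is still enough.

**Theorem 5.** Let $\mathcal G$ be $f$-tolerant under flooding in the malicious model, with $f\ge1$ and $n\ge2f+1$. The QMW-MSR algorithm achieves resilient quantized consensus against adaptive malicious nodes if

1. $l\ge\lceil(n-f)/2\rceil$, or
2. $\mathcal G$ is undirected and $l\ge\lfloor6n/(f+2)\rfloor$.

The proof is in Appendix D. By Theorem 1, the first bound is optimal for $f=1$ and exceeds the optimum by at most $f/2$ in general.

## VII. Conclusion

We have determined the worst-case number of hops with which the synchronous QMW-MSR algorithm matches flooding on directed networks, under the $f$-total Byzantine and open-loop malicious models. For one adversary, the cycles and wheels of [1] are extremal, the wheels among undirected networks. We have also bounded the tolerance lost by using fewer hops.

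For $f\ge2$, the exact values for undirected networks and for adaptive malicious agents remain open. We also do not know whether the upper bounds of Theorem 1 hold for every $f$ when tolerance is replaced by the independent-path conditions of [1].

## Appendix

### A. Proof of Proposition 1

(Necessity) Take an $f$-split with two closed sides, and let $\mathcal A=F_1\cup F_2$. Give the value $1$ to $S_1$ and the value $0$ to all other normal nodes. Malicious nodes in $F_1$ put $1$ in every message, and those in $F_2$ put $0$. Byzantine nodes send $1$ to $S_1$ and $0$ to all other nodes. All values then stay in $\{0,1\}$.

Suppose that all nodes of $S_1$ hold $1$, and that $v\in S_1$ receives a $0$ along some path. The last node of this path outside $S_1$ sent a $0$ into $S_1$, so it is not in $F_1$. The path thus ends with an entry path and meets $C_v$. Hence $v$ removes all zeros and keeps its value. Likewise, $S_2$ keeps the value $0$ forever.

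(Sufficiency) We begin with three facts, which hold for adaptive attacks as well. Suppose that all normal states lie in $[m,M]$, where $m$ and $M$ are integers.

**(A1)** All retained values lie in $[m,M]$. Indeed, the messages with values above $M$ form an initial segment in step 1 and are covered by $\mathcal A$. The values below $m$ are handled in the same way. This gives safety, and shows that agreement persists once it is reached.

**(A2)** Let $m<M$, and let $S_1$ and $S_2$ be the sets of normal nodes with states $M$ and $m$. Under the Byzantine model, put $F_1=F_2=\mathcal A$. Under the malicious model, let $F_1$ and $F_2$ be the sets of adversaries whose own states are at least $M$ and at most $m$, respectively.

A normal node outside $S_1$ computes a mean below $M$, since it retains its own value. An unblocked node of $(S_1,F_1)$ does so too. Its entry paths of at most $l$ hops carry values below $M$ and have no cover of size $f$ or less, so one of these values is retained. The symmetric statements hold for $S_2$.

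**(A3)** Let $1/\alpha$ be the largest number of messages that a node receives in one step. Every mean is a fraction with denominator at most $1/\alpha$. So in each step, any prescribed choice of rounding directions occurs with probability at least $\alpha^n$.

Now fix a time at which the extreme normal states are $m<M$, and condition on the history and on any private randomness of the adversaries. Compare two continuations of $n$ steps. In the first, all normal nodes always round down. In the second, they always round up. Define $S_1[k],F_1[k]$ from the first continuation and $S_2[k],F_2[k]$ from the second, keeping $m$ and $M$ fixed.

By (A2), the sets $S_1[k]$ and $S_2[k]$ never grow, so they remain disjoint. Open-loop malicious nodes have the same own states in both continuations, so in that model $F_1[k]\cap F_2[k]=\emptyset$. Thus the four sets form an $f$-split as long as $S_1[k]$ and $S_2[k]$ are nonempty. By tolerance and (A2), one of these two sets shrinks at each such step.

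Hence one of the continuations reduces the range of the normal states within $n$ steps. By (A3), it has probability at least $\alpha^{n^2}$. The range is a nonincreasing integer, so it reaches zero almost surely. ∎

### B. Proof of Lemma 1

Put $r=f+h$ and $\partial X=N(X)\setminus F$, and fix a set $C_v$ for each $v\in S$. Let $W_v$ consist of $v$ and its in-neighbors in $\mathcal G$, so that $|W_v|\ge d+1$. Call an entry path *clear* if it ends at some $v\in S$ and avoids $C_v$.

**(B1)** A clear path to $v$ has at least $l$ nodes in $S\setminus\{v\}$, and its first $l$ nodes lie outside $W_v$. Indeed, it has more than $l$ hops, and so does every path obtained from it by a shortcut to $v$.

Call a nonempty set $X\subseteq S$ *tight* if $|\partial X|=r$.

**(B2)** The union of two intersecting tight sets $X,Y$ is tight. This follows from the submodular inequality
$$|\partial(X\cup Y)|+|\partial(X\cap Y)|\le|\partial X|+|\partial Y|,$$
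since both terms on the left are at least $r$.

A *frame* of a nonempty set $X\subseteq S$ is a family $(L_z)_{z\in\partial X}$ of pairwise disjoint entry paths, where $L_z$ ends at $z$. By disjointness, $L_z$ contains no other node of $\partial X$, so it cannot enter $X$. Thus $L_z$ meets $X\cup\partial X$ only in $z$. An *extension* of $L_z$ is a path obtained by appending zero or more nodes of $X$. Let $D_X$ be the graph on $X\cup\partial X$ formed by the edges that end in $X$.

**(B3)** Given a frame of $X$ and a node $u\in X$, there are $r$ extensions that end at $u$ and share only $u$. Otherwise, by Menger's theorem, a set $Z\not\ni u$ with $|Z|<r$ meets all paths from $\partial X$ to $u$ in $D_X$. The nodes that reach $u$ in $D_X-Z$ then form a set $Y\subseteq X$ with $\partial Y\subseteq Z$, contrary to the hypothesis.

**(B4)** Given a frame of $X$ and a tight set $J\subseteq X$, there is a frame of $J$ that consists of extensions and contains $L_z$ for each $z\in\partial X\cap\partial J$. To obtain it, apply (B3) to a node of $J$. Each of the $r$ paths meets $\partial J$, so each meets it exactly once, and together they cover $\partial J$. Cut the paths at these nodes.

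Call a member $L_z$ of a frame of $X$ *ready for $X$* if appending a single node of $X$ can turn it into a clear path.

**(B5)** A ready member has at least $l$ hops. It therefore has at least $l$ nodes in $S$, and at least $l$ nodes outside $W_u$ for every $u\in X$.

Assume now that at least one inequality in (4) fails. We prove the following claim.

**Claim.** *Every frame of every nonempty set $X\subseteq S$ has at least $h$ ready members.*

The paths of zero hops at the nodes of $\partial S$ form a frame of $S$, and by (B5) none of them is ready. So the claim yields a contradiction and proves the lemma.

Let $X$ be a smallest counterexample to the claim, and let $\mathcal L$ be a frame of $X$ with fewer than $h$ ready members. Since $|\mathcal L|\ge r$, some member is not ready. Let $L_z$ be a **longest** member that is not ready.

*Step 1: an augmentation argument.* Let $P_1,\dots,P_h$ be clear extensions that end at $u\in X$ and share only $u$. Suppose that none of them extends $L_z$, and that $P_1$ extends a member $L_t$ that is not ready. Let $y$ be the node before $u$ on $P_1$. We show that

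$$\text{there is a tight set }Y\subseteq X\text{ with }u,y\in Y\text{ and }t\notin\partial Y. \tag{8}$$

Since $L_t$ is not ready, we have $y\in X$. Put
$$B=(C_u\cap X)\cup\{w\in\partial X:\ L_w\text{ meets }C_u\}.$$
Then $|B|\le f$. Regard $D_X-B$ as a flow network with sink $u$ and with a new source joined to each node of $\partial X\setminus B$. Give capacity two to $t$ and $y$, and capacity one to every other node except the source and the sink. Edges have unlimited capacity. The paths $P_i$ define a flow of value $h$.

Suppose that this flow is not maximum. One augmentation gives an integral flow of value $h+1$, without reducing the flow on any edge leaving the source. Decompose it into paths, discard any cycles, and prepend the corresponding members of $\mathcal L$. This gives clear paths $Q_0,\dots,Q_h$ to $u$.

Apart from $u$, these paths can overlap in only two ways: two of them may contain $y$, and two of them may contain $L_t$. If two contain $L_t$, then the $Q_i$ use exactly the same members of $\mathcal L$ as the $P_i$. In that case $L_z$ is disjoint from all the $Q_i$, and by its choice it is at least as long as $L_t$. We count nodes in two ways, using (B1).

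- With multiplicity, the $Q_i$ have at least $(h+1)l$ nodes in $S\setminus\{u\}$. Replace a second copy of $y$ by $u$, and a second copy of $L_t$ by $L_z$. This gives $|S|\ge(h+1)l$.
- With multiplicity, the $Q_i$ have at least $(h+1)l$ nodes outside $W_u$. The nodes $u$ and $y$ lie in $W_u$ and are not counted. Replacing a second copy of $L_t$ by $L_z$ loses at most one node, since $L_z\cap W_u\subseteq\{z\}$. Hence $n\ge(h+1)l-1+|W_u|\ge(h+1)l+d$.

Both inequalities in (4) would then hold, contrary to our assumption. So the flow is maximum, and there is a node cut $Z\not\ni u$ of capacity $h$.

Let $Y$ be the set of nodes that reach $u$ in $D_X-B-Z$. Then $u\in Y\subseteq X$ and $\partial Y\subseteq B\cup Z$, so
$$r\le|\partial Y|\le f+|Z|\le f+h=r.$$
Thus $Y$ is tight and $|Z|=h$. In particular, $Z$ contains no node of capacity two. Also $t,y\notin B$, because $P_1$ is clear. It follows that $y\in Y$ and $t\notin\partial Y$, which proves (8).

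*Step 2: a smaller tight set next to $z$.* Let $x\in X$ be an out-neighbor of $z$. Since $L_z$ is not ready, it meets $C_x$. Among the $r$ extensions to $x$ given by (B3), we can choose $h$ that avoid $C_x$. None of them extends $L_z$. One of them extends a member $L_t$ that is not ready, since fewer than $h$ members are ready.

By (8), some tight subset of $X$ contains $x$ and does not have $t$ in its boundary. This subset is different from $X$. We may therefore choose $J$ **maximal** among the tight proper subsets of $X$ that contain $x$. Note that $z\in\partial J$.

*Step 3: enlarging $J$.* By (B4), $J$ has a frame $\mathcal L'$ that consists of extensions of members of $\mathcal L$ and contains $L_z$. By the minimality of $X$, it has members $R_1,\dots,R_h$ that are ready for $J$.

A common member of $\mathcal L$ and $\mathcal L'$ that is ready for $J$ is also ready for $X$. So no $R_i$ equals $L_z$, and by disjointness none extends it. One of them, say $R_1$, extends a member $L_t$ that is not ready for $X$, and hence $R_1\ne L_t$. Consequently $t\notin\partial J$, and the last node $y$ of $R_1$ lies in $X\setminus J$.

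Choose $u\in J$ such that $R_1$ followed by $u$ is a clear path, and call this path $P_1$. By (B3), all $r$ members of $\mathcal L'$ extend inside $J$ to paths that end at $u$ and share only $u$. We may take $P_1$ as the extension of $R_1$. At least $h$ of these $r$ paths avoid $C_u$ and are therefore clear.

Suppose that a clear one extends none of the $R_i$. Together with $R_1,\dots,R_h$, it gives $h+1$ disjoint paths. By (B1) and (B5), each has at least $l$ nodes in $S$ and at least $l$ nodes outside $W_u$. Both inequalities in (4) would follow. Hence the clear paths are exactly the extensions $P_1,\dots,P_h$ of $R_1,\dots,R_h$.

These paths satisfy the hypotheses of Step 1. So there is a tight set $Y\subseteq X$ with $u,y\in Y$ and $t\notin\partial Y$. Since $u\in J\cap Y$, the set $J\cup Y$ is tight by (B2). It is larger than $J$ because it contains $y$. It differs from $X$ because $t$ has an edge into $X$ but none into $J$ or $Y$. This contradicts the maximality of $J$ and proves the claim. ∎

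### C. Proof of the Lower Bounds in Theorems 1 and 2

*A counting fact.* Suppose that $(X_1,E_1;X_2,E_2)$ is a $g$-split that violates (1) with $g$ in place of $f$. Let $K$ be a set contained in $X_a\cup N(X_a)$ for both $a=1,2$. For each $a$, at most $g$ nodes of $K$ lie outside $X_a\cup E_a$. Hence

$$|K|\le2g+|E_1\cap E_2|\le(2+\beta)g. \tag{9}$$

In particular, the complete graph on $n\ge(2+\beta)g+1$ nodes is $g$-tolerant under flooding. This settles the cases below in which $l=0$.

*The common construction.* Partition $\mathcal V$ into $T$ and $S$, and put $l=\lfloor|S|/q\rfloor\ge1$. The set $T$ contains distinct nodes $t_1,\dots,t_q$ and a set $H$ of further nodes. Divide $S$ into $q$ directed paths, called legs, with at least $l$ nodes each. Add the following edges:

- from $t_j$ to the first node of leg $j$;
- from the last node of each leg to all nodes of the other legs;
- from every node of $H$ to every node of $S$.

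Each $v\in S$ is the end of $q+|H|$ paths from $T$ that share only $v$. One runs along each leg, and one comes from each node of $H$. Therefore

$$|N(X)|\ge q+|H|\quad\text{for every nonempty }X\subseteq S. \tag{10}$$

Next, let $F_1\subseteq H$ satisfy $|H\setminus F_1|=f-1$. We show that $(S,F_1)$ is closed with $l$ hops. For $v$ on leg $j$, let $C_v$ consist of $H\setminus F_1$ and the predecessor of $v$ on its leg, which is $t_j$ for the first node. An entry path to $v$ that avoids $C_v$ starts at some $t_i$ and reaches $v$ from the last node of a leg. It can reach a last node only after traversing all of leg $i$. So it has more than $l$ hops.

*First family.* Let $\delta=g-f$, $|H|=2f-1$ and $|T|=2g+1+\beta\delta$. Choose $U\subseteq S$ with $|U|=\beta f$, and put $K=T\cup U$. Then $|K|=(2+\beta)g+1$. Give each node of $T$ an edge from every other node of $K$.

In a violating $g$-split, each $X_a$ has at most $2g$ in-neighbors. Since $q+|H|=2g+1$, (10) shows that both $X_a$ meet $T$. Then $K\subseteq X_a\cup N(X_a)$ for both, which contradicts (9). So the graph is $g$-tolerant under flooding.

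Take $F_1\subseteq H$ with $|F_1|=f$, and put $S_2=T\setminus F_1$. Let $F_2=F_1$ if $\beta=1$ and $F_2=\emptyset$ if $\beta=0$. In both cases $|N(S_2)\setminus F_2|=f$, so $(S,F_1;S_2,F_2)$ has two closed sides. Thus

$$\ell_f(\mathcal G)\ge\Big\lfloor\frac{n-2g-1-\beta\delta}{q}\Big\rfloor+1.$$

The numerator differs from $n-2g-\beta$ by less than $q$, which proves the lower bound of Theorem 2. For $\beta=1$ and $g=f$, we obtain the Byzantine case of Theorem 1.

*Second family.* It remains to treat the malicious case of Theorem 1. Let $g=f$, $q=2$, $|H|=2f-2$ and $|T|=2f$. Take $F_1\subseteq H$ with $|F_1|=f-1$, and let $F_2$ consist of one node of $T\setminus F_1$. Put $F=F_1\cup F_2$ and $S_2=T\setminus F$. Let $w$ be the last node of leg 1, and put $K=T\cup\{w\}$. Give each node of $S_2$ an edge from every other node of $K$. Give each node of $F$ an edge from every other node of $\mathcal V$.

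The set $N(S_2)\setminus F_2=F_1\cup\{w\}$ has $f$ nodes. Hence $(S,F_1;S_2,F_2)$ has two closed sides with $l=\lfloor(n-2f)/2\rfloor$ hops.

Finally, suppose that an $f$-split $(X_1,E_1;X_2,E_2)$ violates (1). By (9), its sides cannot both meet $T$, so assume $X_1\subseteq S$. By (10), $|N(X_1)|\ge2f$. This forces $|E_1|=f$, $E_2=\emptyset$ and $|N(X_2)|\le f$. By (10) again, $X_2$ meets $T$.

The set $X_2$ contains no node of $F$, since otherwise $N(X_2)\supseteq X_1\cup E_1$ would have more than $f$ nodes. So $X_2$ meets $S_2$, and therefore $N(X_2)=F$. It follows that $X_2$ contains $w$, and then every node that reaches $w$ inside $S$. These nodes make up all of $S$, which contradicts $X_1\cap X_2=\emptyset$. Hence the graph is $f$-tolerant under flooding. ∎

### D. Proof of Theorem 5

In both cases, $\mathcal G$ is $f$-tolerant with $l$ hops, by Theorem 1 or Theorem 4. Let $m<M$ be the extreme normal states at some time, and define the current split as in (A2). By (A1) and (A3), it suffices to choose rounding directions, step by step, that reduce the range within $n$ steps against every attack.

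Suppose first that $M-m\ge2$. Round every mean in the open interval $(m,M)$ to an integer in that interval. By (A2), neither $S_1$ nor $S_2$ grows, and an unblocked node leaves their union at each step. So one of the two sets becomes empty within $n$ steps.

Now let $M=m+1$. Then $S_1$ and $S_2$ partition the normal nodes, and $F_1$ and $F_2$ partition $\mathcal A$. By (A2), rounding can move any set of unblocked nodes to the opposite side while all other nodes keep their states. Whenever some side has no blocked node, we move that whole side and reach agreement. By Theorem 4, this settles case 2.

For case 1, we may assume that both sides contain blocked nodes at each step considered. Call side $a$ *exposed* if $|N(X)\setminus F_a|>f$ for all nonempty $X\subseteq S_a$. By (1), some side is exposed. An exposed side has an unblocked node, because otherwise Lemma 1 and (3) would give $n\ge2l+2f>n$. We also claim that an exposed side with a blocked node $v$ satisfies

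$$|S_a|+|F_a|\ge l+f. \tag{11}$$

By (2), some entry path to $v$ avoids $C_v$. As in (B1), it contains $l-1$ nodes of $S_a$ outside $W_v$. Every in-neighbor of $v$ outside $S_a\cup F_a$ belongs to $C_v$. So by (3), at least $f+1$ nodes of $W_v$ lie in $S_a\cup F_a$. This proves (11).

Suppose that side 1 is exposed. Move exactly one of its unblocked nodes to side 2, and use primes for the sets at the next step. We show that side 1 is still exposed.

If it is not, then side 2 is exposed at that step. Moreover, $F_1'\not\subseteq F_1$, since $S_1'\subset S_1$. So some adversary lies in $F_1'\cap F_2$, and both $|F_1|$ and $|F_2'|$ are at most $|\mathcal A|-1$. Applying (11) at the two steps gives

$$2(l+f)\le|S_1|+|S_2'|+2|\mathcal A|-2=n+|\mathcal A|-1\le n+f-1.$$

This contradicts $2l\ge n-f$. We can therefore keep moving nodes out of side 1, and agreement is reached within $n$ steps. ∎
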